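\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\cO}{\mathcal O}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[An elementary proof of memory-type null controllability]{An elementary proof of the Chaves-Silva--Zhang--Zuazua controllability theorem for heat equations with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This article gives an elementary proof of the theorem of Chaves-Silva, Zhang and Zuazua on the memory-type null controllability of the heat equation. As in their work, the kernels are polynomials multiplied by a common exponential, and the moving control region satisfies the geometric condition of Chaves-Silva, Rosier and Zuazua. We first show that such a region separates the initial time from the final time in the space-time cylinder. A control is then given by a formula: one cuts off a time primitive of the uncontrolled solution and differentiates the product. The observability inequality follows by an integration by parts. No Carleman estimate, unique continuation property or earlier controllability result is used.
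\end{abstract}

\maketitle

\section{Introduction}

The heat equation can be steered to zero from any nonempty open set in any positive time, but this property is easily destroyed by a memory term. Let $\Omega\subset\R^n$ be a bounded domain with smooth boundary, let $T>0$, and put $Q=(0,T)\times\Omega$ and $\Sigma=(0,T)\times\partial\Omega$. Writing $(M*y)(t)=\int_0^tM(t-s)y(s)\,ds$, we consider
\begin{equation}\label{heat}
\left\{
\begin{array}{ll}
y_t-\Delta y+M*y=u\chi_{\omega(t)}(x) & \mbox{in } Q,\\[1mm]
y=0 & \mbox{on } \Sigma,\\[1mm]
y(0)=y_0 & \mbox{in } \Omega.
\end{array}
\right.
\end{equation}
Here $u$ is the control and $\chi_{\omega(t)}$ is the characteristic function of the set on which it acts at time $t$.

When this set is fixed, null controllability fails in general, already for a nonzero constant kernel (see \cite{ZG}, and \cite{GI,SV} for related models). A similar obstruction for viscoelastic equations was overcome in \cite{MRR,CRZ} by letting the control move. Chaves-Silva, Zhang and Zuazua \cite{CZZ} applied moving controls to \eqref{heat}, with the following goal.

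\begin{definition}[\cite{CZZ}]
Let $\wt M$ be a second kernel, possibly equal to $M$. System \eqref{heat} is memory-type null controllable with kernel $\wt M$ if every $y_0\in L^2(\Omega)$ admits a control $u\in L^2(Q)$ for which
\begin{equation}\label{goal}
y(T)=0\qquad\mbox{and}\qquad(\wt M*y)(T)=0.
\end{equation}
\end{definition}

The main theorem of \cite{CZZ} (Theorem 4.7 there, with its dual form, Theorem 4.6) establishes this property for the kernels
\begin{equation}\label{kernels}
M(t)=e^{at}\sum_{k=0}^Ka_kt^k,\qquad \wt M(t)=e^{at}\sum_{k=0}^Kb_kt^k,\qquad a,a_k,b_k\in\R,
\end{equation}
under a geometric condition taken from \cite{CRZ}. The condition requires in particular that $\omega(t)$ be a neighbourhood of a moving compact set whose complement in $\Omega$ has at most two components, and which no point travelling continuously in $\Omega$ can avoid. The proof imports from \cite{CRZ} a weight function adapted to the motion and two Carleman inequalities, one parabolic and one for an ordinary differential equation. It then derives a Carleman inequality of higher order in time, eliminates the local terms one after another, and concludes by duality.

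Later work has gone in other directions. Wang, Zhang and Zuazua \cite{WZZ} treat analytic kernels under a weaker geometric condition, by a decomposition of the flow and a compactness-uniqueness argument; they control the state but not the memory. Jha and George \cite{JG} state a memory-type result for sums of exponentials and regions that merely cover $\Omega$, again by way of a Carleman estimate. We know of no earlier proof of the theorem of \cite{CZZ} that avoids such estimates.

We prove that theorem in full, for the kernels \eqref{kernels} and under the same geometric condition, by writing down a control. The method is visible in the simplest case. Let $M=\wt M=1$ and $\overline\Omega\subset\{0<x_1<\ell\}$, and let $\omega(t)$ be the slab $\{-\delta<x_1-ct<0\}$, with $\delta>0$ and $cT>\ell+\delta$. In terms of $z=\int_0^ty\,ds$, the equation reads
$$
z_{tt}-\Delta z_t+z=u\chi_{\omega(t)}.
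$$
Let $\bar z$ correspond to $u=0$. Take a smooth function $\rho$ equal to $0$ near $(-\infty,-\delta]$ and to $1$ near $[0,\infty)$, and set $z=\rho(x_1-ct)\bar z$. Ahead of the slab $z=\bar z$, and behind it $z=0$. Both solve the homogeneous equation, so $z_{tt}-\Delta z_t+z$ is supported in the slab. This function is the control.

Two things are needed in general. One is a substitute for $\rho(x_1-ct)$, which we obtain from a connectedness argument. The other is a substitute for $z$, namely a weighted primitive of $y$ of order $K+1$. The only result on partial differential equations that we use is the well-posedness of the heat equation in the energy space.

Several ideas here are borrowed. The reduction of the kernels \eqref{kernels} to differential equations by $K+1$ time derivatives is used in \cite{CZZ}, on the adjoint system. Joining two trajectories by cutting off a potential is a standard device in the behavioural theory of linear systems \cite{PS}, and is close to the use of flat outputs \cite{FLMR}. The division of the uncontrolled set into an earlier and a later part is implicit in the weight of \cite{CRZ}, whose time derivative has opposite signs on the two parts. Our contribution is a direct proof of this separation and the observation that it already yields the theorem.

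Section \ref{s2} deals with the geometry and constructs the cut-off function. Section \ref{s3} contains the controllability theorem and the observability inequality. Section \ref{s4} records a semilinear extension and the limits of the method. The finite-dimensional rank conditions of \cite{CZZ} are a separate matter and are not discussed.

\section{Preliminaries on the moving control region}\label{s2}

Let $X(x,t,t_0)$ be the flow of a vector field $f\in C([0,T];W^{2,\infty}(\R^n;\R^n))$, so that $\partial_tX=f(t,X)$ and $X(x,t_0,t_0)=x$. The map $X$ is continuous, and $X(\cdot,t,0)$ is a homeomorphism of $\R^n$ with inverse $X(\cdot,0,t)$.

\begin{assumption}\label{ass}
The control region is $\omega(t)=X(\omega,t,0)$, where $\omega\subset\R^n$ is open and contains the closure of a bounded open set $\omega_0$ with the following properties:
\begin{itemize}
\item[(i)] for each $t\in[0,T]$, the set $U_t=\Omega\setminus\overline{X(\omega_0,t,0)}$ has at most two connected components;
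\item[(ii)] for each $\gamma\in C([0,T];\Omega)$, there is $t\in[0,T]$ with $\gamma(t)\in X(\omega_0,t,0)$.
\end{itemize}
\end{assumption}

\begin{remark}
The hypotheses of \cite[Theorems 4.6 and 4.7]{CZZ} imply Assumption \ref{ass}. Indeed, \cite[Assumption 4.1]{CZZ} consists of five conditions. The fifth is (ii). The third and fourth say that $U_t$ has two components for $t$ in some interval $(t_1,t_2)$ and one component otherwise, which gives (i). The first two ask that the sets $X(\omega_0,t,0)$ carry a smooth curve of $\Omega$ and cover $\overline\Omega$; we shall not use them.
\end{remark}

We introduce the space-time sets
\begin{gather*}
G=\{(t,X(x,t,0))\;|\;t\in[0,T],\ x\in\overline{\omega_0}\},\qquad U=([0,T]\times\Omega)\setminus G,\\
\cO=\{(t,x)\;|\;t\in[0,T],\ x\in\omega(t)\}.
\end{gather*}
Then $G$ is a compact subset of $\cO$, both $U$ and $\cO$ are relatively open in $[0,T]\times\R^n$, and $U_t$ is the section of $U$ at time $t$.

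By (ii), $U$ contains no graph over $[0,T]$. Condition (i) also excludes paths that go back and forth in time, because a zigzag that cannot be shortened needs three components in some section.

\begin{lemma}\label{sep}
Under Assumption \ref{ass}, no path in $U$ joins $\{t=0\}$ to $\{t=T\}$.
\end{lemma}

\begin{proof}
Suppose there is such a path. Since $U$ is relatively open in a convex set, there is a polygonal one. Call a path \emph{monotone} if its time coordinate is nondecreasing or nonincreasing. Among the polygonal paths in $U$ from $\{t=0\}$ to $\{t=T\}$, choose one made of monotone pieces $P_1,\dots,P_N$ with $N$ minimal.

If $N=1$, write the path as $(\tau(s),\xi(s))$, $s\in[0,1]$. For $0<\varepsilon<1$, the function $\tau_\varepsilon(s)=(1-\varepsilon)\tau(s)+\varepsilon Ts$ is a homeomorphism of $[0,1]$ onto $[0,T]$. By compactness, the graph of $\gamma=\xi\circ\tau_\varepsilon^{-1}$ lies in $U$ when $\varepsilon$ is small. This contradicts (ii).

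Let $N>1$. By minimality, time is constant on no piece, and the pieces go alternately forward and backward. The first and the last go forward, so $N\ge3$. Let $J_j$ be the time interval covered by $P_j$. Two consecutive intervals have the same upper or the same lower end point, so one contains the other. In particular $J_2\subset J_1$ and $J_{N-1}\subset J_N$, because $0\in J_1$ and $T\in J_N$. Hence a shortest interval $J_i$ among $J_2,\dots,J_{N-1}$ satisfies $J_i\subset J_{i-1}\cap J_{i+1}$.

For $t\in J_i$, the points of $P_{i-1}$ at time $t$ form a nonempty compact connected set, so they lie in one component $C_-(t)$ of $U_t$. Define $C_0(t)$ and $C_+(t)$ in the same way from $P_i$ and $P_{i+1}$. We have $C_-(t)\ne C_+(t)$. Otherwise we could follow $P_{i-1}$ until time $t$, cross this component along a polygonal line at constant time, and continue along $P_{i+1}$; this would replace three monotone pieces by one. By (i), $J_i$ is therefore the disjoint union of
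$$
E_-=\{t\in J_i\;|\;C_0(t)=C_-(t)\}\qquad\mbox{and}\qquad E_+=\{t\in J_i\;|\;C_0(t)=C_+(t)\}.
$$
The time at which $P_i$ starts belongs to $E_-$, and the time at which it ends belongs to $E_+$.

Both sets are open in $J_i$. Indeed, if $t\in E_\pm$, the points of $P_i$ and $P_{i\pm1}$ at time $t$ form a compact subset of $C_0(t)$, so they lie in a connected open set $B$ with $\overline B\subset U_t$. For $s\in J_i$ close to $t$, compactness shows that $\overline B\subset U_s$ and that the points of these two pieces at time $s$ still lie in $B$. Thus $s\in E_\pm$. This contradicts the connectedness of $J_i$.
\end{proof}

\begin{lemma}\label{cut}
Under Assumption \ref{ass}, there is $\eta\in C^\infty(\R^{1+n})$ such that
\begin{itemize}
\item[(a)] $\eta=1$ near $\{0\}\times\overline\Omega$ and $\eta=0$ near $\{T\}\times\overline\Omega$;
\item[(b)] each point of $\overline Q\setminus\cO$ has a neighbourhood on which $\eta\equiv1$ or $\eta\equiv0$.
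\end{itemize}
\end{lemma}

\begin{proof}
Let $V_1$ be the set of points of $U$ that can be joined to $\{t=0\}$ by a path in $U$, and let $V_0=U\setminus V_1$. Since $G$ is closed and $\partial\Omega$ is smooth, each $(t,x)\in\overline Q\setminus G$ has an open neighbourhood $I\times B$ disjoint from $G$, with $I$ an interval and $B\cap\Omega$ connected. The set
$$
(I\times B)\cap U=(I\cap[0,T])\times(B\cap\Omega)
$$
is path connected, so it lies in $V_1$ or in $V_0$. Hence $(t,x)$ belongs to exactly one of $\overline{V_1}$ and $\overline{V_0}$. It belongs to the first if $t=0$ and, by Lemma \ref{sep}, to the second if $t=T$. As $G\subset\cO$, the compact sets
$$
S_1=(\{0\}\times\overline\Omega)\cup(\overline{V_1}\setminus\cO),\qquad S_0=(\{T\}\times\overline\Omega)\cup(\overline{V_0}\setminus\cO)
$$
are disjoint and cover $\overline Q\setminus\cO$. Take any smooth $\eta$ equal to $1$ near $S_1$ and to $0$ near $S_0$.
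\end{proof}

\section{Memory-type null controllability of the heat equation}\label{s3}

\subsection{Preliminaries on the memory term}

Solutions are taken in the space
$$
\W=\{v\in L^2(0,T;H^1_0(\Omega))\;|\;v_t-\Delta v\in L^2(Q)\},
$$
with its graph norm. If $v\in\W$, then $v_t\in L^2(0,T;H^{-1}(\Omega))$. Hence $\W$ embeds continuously in $C([0,T];L^2(\Omega))$, and its elements can be integrated by parts in time against each other \cite[\S5.9]{Evans}.

For $y_0\in L^2(\Omega)$ and $g\in L^2(Q)$, the problem $y_t-\Delta y+M*y=g$, $y(0)=y_0$, has a unique solution in $\W$, which depends linearly and continuously on $(y_0,g)$. For $M=0$ this is classical \cite[\S7.1]{Evans}. The general case follows because Duhamel's formula defines a contraction of $C([0,T];L^2(\Omega))$ for the norm $\sup_te^{-\lambda t}|v(t)|_{L^2(\Omega)}$, with $\lambda$ large.

Multiplication by $\zeta\in C^\infty(\overline Q)$ and convolution with $h\in C^\infty([0,T])$ are bounded operators on $\W$, since
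\begin{equation}\label{stable}
\begin{aligned}
(\partial_t-\Delta)(\zeta v)&=\zeta(v_t-\Delta v)+(\zeta_t-\Delta\zeta)v-2\nabla\zeta\cdot\nabla v,\\
(\partial_t-\Delta)(h*v)&=h*(v_t-\Delta v)+h(t)v(0).
\end{aligned}
\end{equation}

Now let $M$ and $\wt M$ be given by \eqref{kernels}, and put
$$
D=\partial_t-a,\qquad e_k(t)=\frac{t^k}{k!}e^{at}.
$$
For $v\in\W$ we have $D(e_0*v)=v$ and $D(e_k*v)=e_{k-1}*v$ for $k\ge1$. Thus $v$ and its memory are obtained from the single function $e_K*v$ by differentiation:
\begin{equation}\label{pot}
v=D^{K+1}(e_K*v),\qquad v_t-\Delta v+M*v=L(e_K*v),\qquad \wt M*v=R(e_K*v).
\end{equation}
Here $L$ and $R$ are the differential operators, acting on distributions in $Q$,
$$
L=(\partial_t-\Delta)D^{K+1}+\sum_{k=0}^Kk!\,a_kD^{K-k},\qquad R=\sum_{k=0}^Kk!\,b_kD^{K-k}.
$$

\subsection{Controllability}

The following statement contains \cite[Theorem 4.7]{CZZ}.

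\begin{theorem}\label{main}
Let Assumption \ref{ass} hold, and let $M$ and $\wt M$ have the form \eqref{kernels}. There is a bounded linear map $y_0\mapsto u$ from $L^2(\Omega)$ to $L^2(Q)$ such that the solution of \eqref{heat} satisfies
$$
y(T)=(\wt M*y)(T)=0\quad\mbox{in }\Omega.
$$
\end{theorem}

\begin{proof}
Let $\bar y\in\W$ be the solution of \eqref{heat} without control, and let $\phi=e_K*\bar y$. By \eqref{pot}, $L\phi=0$. With $\eta$ from Lemma \ref{cut}, define
\begin{equation}\label{formula}
y=D^{K+1}(\eta\phi),\qquad u=y_t-\Delta y+M*y.
\end{equation}
Leibniz's rule gives
\begin{equation}\label{leibniz}
y=\eta\bar y+\sum_{k=0}^K\binom{K+1}{k+1}(\partial_t^{k+1}\eta)\,(e_k*\bar y).
\end{equation}
By \eqref{stable}, we have $y\in\W$ and $u\in L^2(Q)$, and both depend linearly and continuously on $y_0$. By Lemma \ref{cut}(a), $y=\bar y$ for small $t$. In particular $y(0)=y_0$.

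The function $e_K*y-\eta\phi$ is annihilated by $D^{K+1}$, so it is $e^{at}$ times a polynomial in $t$ with coefficients in $L^2(\Omega)$. It vanishes for small $t$, hence identically. Applying \eqref{pot} to $v=y$, we obtain
\begin{equation}\label{local}
u=L(\eta\phi),\qquad \wt M*y=R(\eta\phi).
\end{equation}

By Lemma \ref{cut}(b), near each point of $Q\setminus\cO$ the function $\eta\phi$ coincides with $\phi$ or with $0$, and in both cases $L(\eta\phi)=0$ there. Hence $u=u\chi_{\omega(t)}$ almost everywhere in $Q$, and $y$ is the solution of \eqref{heat} with control $u$.

Finally, $\eta\phi=0$ for $t$ close to $T$. The same is then true of $y=D^{K+1}(\eta\phi)$ and of $\wt M*y=R(\eta\phi)$. Both are continuous with values in $L^2(\Omega)$, so they vanish at $t=T$.
\end{proof}

\subsection{Observability}

For $w_T,z_T\in L^2(\Omega)$ and $\sigma\in\{1,-1\}$, consider
\begin{equation}\label{adj}
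\left\{
\begin{array}{ll}
\displaystyle w_t=-\Delta w+\sigma\int_t^TM(s-t)w(s)\,ds+\wt M(T-t)z_T & \mbox{in } Q,\\[2mm]
w=0 & \mbox{on } \Sigma,\\[1mm]
w(T)=w_T & \mbox{in } \Omega.
\end{array}
\right.
\end{equation}
This system has a unique solution with $w(T-\cdot)\in\W$. The adjoint of \eqref{heat} corresponds to $\sigma=1$, while \cite[Theorem 4.6]{CZZ} is written with $\sigma=-1$. The next result covers both signs.

\begin{theorem}\label{obs}
Under the assumptions of Theorem \ref{main}, there is $C>0$ such that the solutions of \eqref{adj} satisfy
$$
|w(0)|^2_{L^2(\Omega)}\le C\int_0^T\!\!\int_{\omega(t)\cap\Omega}|w|^2\,dx\,dt\qquad\mbox{for all } w_T,z_T\in L^2(\Omega).
$$
\end{theorem}

\begin{proof}
Let $u$ and $y$ be given by Theorem \ref{main} for the kernels $\sigma M$, $\wt M$ and the datum $y_0=w(0)$. We integrate $\frac{d}{dt}(y,w)_{L^2(\Omega)}$ over $(0,T)$. The terms with the Laplacian cancel, and so do those with $M$, by Fubini's theorem. What remains is
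$$
(y(T),w_T)_{L^2(\Omega)}-|w(0)|^2_{L^2(\Omega)}=\int_{Q\cap\cO}uw\,dx\,dt+\big((\wt M*y)(T),z_T\big)_{L^2(\Omega)}.
$$
The two terms at time $T$ vanish, and $|u|_{L^2(Q)}\le C|w(0)|_{L^2(\Omega)}$. The Cauchy--Schwarz inequality gives the result.
\end{proof}

\section{Further comments}\label{s4}

We close with one consequence of the construction and two limitations.

\begin{itemize}
\item The semilinear problem is left open in \cite[Section 5]{CZZ}; see \cite{KS} for a local result on a one-dimensional model. Keep Assumption \ref{ass} and the kernels \eqref{kernels}, and add to the left side of \eqref{heat} a term $F(y)$, where $F:\R\to\R$ is globally Lipschitz and $F(0)=0$. Then \eqref{goal} can still be achieved for every $y_0\in L^2(\Omega)$.

Indeed, the same contraction argument gives existence and uniqueness in $\W$. Let $\bar y$ be the uncontrolled solution and $\phi=e_K*\bar y$, so that $L\phi+F(\bar y)=0$. Define $y$ as in \eqref{formula} and put $u=L(\eta\phi)+F(y)\in L^2(Q)$. On an open set where $\eta\equiv1$ we have $y=\bar y$ and $u=0$. On an open set where $\eta\equiv0$ we have $y=0$ and $u=F(0)=0$. The rest of the proof is unchanged, except that $u$ is no longer linear in $y_0$.

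\item Assumption \ref{ass} enters Section \ref{s3} only through the function $\eta$. Theorems \ref{main} and \ref{obs} therefore hold for every open control set $\cO$ for which the conclusion of Lemma \ref{cut} is true. The argument does not apply to regions that cover $\Omega$ without separating $\{t=0\}$ from $\{t=T\}$. Such regions are outside the theorem of \cite{CZZ} as well, but they are allowed in \cite{WZZ,JG} and in the decoupled case of \cite[Section 2]{CRZ}.

\item The identities \eqref{pot} depend on the kernels solving a linear differential equation with constant coefficients. The method does not settle the problem for general analytic kernels, raised in \cite{CZZ,LZZ}.
\end{itemize}

\end{document}
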